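\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{Marginal Metropolis--Hastings for state-space models at linear cost,\\ by averaging acceptance ratios}
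\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginal Metropolis--Hastings algorithm is the benchmark for sampling the parameter of a state-space model, but it requires the likelihood, which is intractable. With $T$ observations its pseudo-marginal approximation costs of order $T^{2}$ per iteration. We show that an exact algorithm can reproduce it, to any prescribed accuracy, at a cost of order $T$. The algorithm is an update with asymmetric acceptance ratio due to \citet{ADYC}, in which the ratio is averaged over all the paths through $M$ particles. We prove that at equilibrium the trajectories of the parameter converge in total variation to those of the marginal algorithm as $M\to\infty$, \emph{uniformly in $T$}. This holds for every well-specified model with positive densities and an invariant distribution which is differentiable in quadratic mean. No compactness, bound on the weights or rate of forgetting is needed. We then introduce a variant in which each particle has two parents, and whose cost is $\mathcal{O}(MT)$ instead of $\mathcal{O}(M^{2}T)$. Under strong mixing, and for arbitrary data, its acceptance ratio has relative variance at most $\exp(CT|\theta'-\theta|^{2}/M)-1$. Combined with a standard update of the latent path, it attains the spectral gap and asymptotic variances of the marginal algorithm as $M\to\infty$, again uniformly in $T$. No estimator of the ratio based on pointwise evaluations has a smaller order of cost.
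\end{abstract}

{\small Keywords: Conditional sequential Monte Carlo; Intractable likelihood; Markov chain Monte Carlo; Particle MCMC; Spectral gap; State-space models.}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\{Z_t,t\ge1\}$ be a latent Markov chain on $\mathsf{Z}$ with initial density $\mu_\theta$ and transition density $f_\theta$. Given this chain, the observations $\{Y_t,t\geq 1\}$ are independent with densities $g_\theta(Z_t,\cdot)$ on $\mathsf{Y}$. Throughout, the two spaces are standard Borel and carry $\sigma$-finite reference measures, and the three densities are jointly measurable with values in $(0,\infty)$. The parameter belongs to an open set $\Theta\subset\mathbb{R}^{d}$, on which it has a positive prior density $\eta$. With $z=z_{1:T}$ and $y=y_{1:T}$, put
\[
p_\theta(z,y):=\mu_\theta(z_1)\prod_{t=2}^{T}f_\theta(z_{t-1},z_t)\prod_{t=1}^{T}g_\theta(z_t,y_t),
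\qquad \ell_\theta(y):=\int p_\theta(z,y)\,\dd z .
\]
The posterior is $\pi(\theta,z)=\pi(\theta)\pi_\theta(z)$, where $\pi(\theta)\propto\eta(\theta)\ell_\theta(y)$ and $\pi_\theta(z)=p_\theta(z,y)/\ell_\theta(y)$.

Ideally one would sample from $\pi(\theta)$ with the \emph{marginal} Metropolis--Hastings (MH) algorithm, which proposes $\theta'\sim q(\theta,\cdot)$ and accepts with probability
\begin{equation}\label{eq:marginal}
\alpha(\theta,\theta'):=\min\{1,r(\theta,\theta')\},\qquad
r(\theta,\theta'):=\frac{q(\theta',\theta)\eta(\theta')}{q(\theta,\theta')\eta(\theta)}\,\frac{\ell_{\theta'}(y)}{\ell_{\theta}(y)} .
\end{equation}
We denote its kernel by $P$. Proposals outside $\Theta$ are rejected, here and below. The posterior typically has width of order $T^{-1/2}$, and the proposed steps are scaled accordingly. Since $\ell_\theta(y)$ is an integral over $\mathsf{Z}^{T}$, the kernel $P$ can rarely be implemented. We study how much it costs, as $T$ grows, to imitate $P$ with an \emph{exact} algorithm, that is one which leaves the posterior invariant. We will keep the following example in mind.

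\begin{example}[\textbf{Non-linear autoregression observed in noise}]\label{ex:main}
Let $\mathsf{Z}$ and $\mathsf{Y}$ be Euclidean spaces, let $Z_1$ have a fixed normal distribution and
\[
Z_t=F(Z_{t-1})+\sigma_vV_t,\qquad Y_t=H(Z_t)+\sigma_wV'_t ,
\]
where the $V_t,V_t'$ are independent standard normal vectors and $\theta=(\sigma_v,\sigma_w)$. The functions $F$ and $H$ are measurable, and $|F(z)|\le\rho|z|+\rho'$ for some $\rho<1$ and $\rho'<\infty$. The choice $F(z)=z/2+25z/(1+z^{2})$, $H(z)=z^{2}/20$ gives the usual benchmark for particle methods, without its oscillating forcing term. Its smoothing distributions are multimodal, and the strong mixing conditions on which most of the theory of particle methods rests do not hold.
\end{example}

\subsection{Estimating the likelihood}

The particle marginal MH algorithm \citep{ADH} replaces each likelihood in \eqref{eq:marginal} with the output of a particle filter. The logarithm of this estimator has variance of order $T/M$ for $M$ particles \citep{BDD}. One must therefore take $M$ proportional to $T$ \citep{DPDK}, and an iteration costs of order $T^{2}$. The correlated pseudo-marginal method \citep{DDP} makes the two estimators dependent. Its analysis, which is for independent latent variables, points to $M$ of order $\sqrt{T}$. For state-space models of dimension $k$ its authors find experimentally that $M$ should grow at least as $T^{k/(k+1)}$.

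\subsection{Estimating the likelihood ratio}

Another strategy is to keep the path $z$ in the state of the Markov chain and to update it with conditional sequential Monte Carlo (cSMC) and backward sampling. Under strong mixing this update remains effective with $M$ fixed \citep{LSV,KLSV}. The simplest way of then updating $\theta$ uses $p_{\theta'}(z,y)/p_\theta(z,y)$ in place of the likelihood ratio \citep{LS}. The noise of this estimator reflects the information that $z$ carries on $\theta$ beyond that in $y$. It can be very large, and adding particles does not reduce it. \citet{YAD} reduce it by annealing between $\theta$ and $\theta'$. For independent latent variables they prove that the noise stays of order one without $M$ growing with $T$.

\citet{ADYC} observed that the ratio can be averaged over all the $M^{T}$ paths through the particles of one cSMC run, at a cost $\mathcal{O}(M^{2}T)$. Exactness is retained through their framework of MH with asymmetric acceptance ratio (MHAAR); see also \citet{AYDC}. Sums over all the paths through pools of states also appear in \citet{SN} and \citet{FDJ}. These works establish validity and report numerical gains. To our knowledge it has not been determined how many particles are needed for any of these updates to behave like $P$.

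\subsection{Contribution}

We show that this number does not depend on $T$.

In Section \ref{sec:algo} we describe the update of \citet{ADYC}, together with a new variant in which every particle is connected to two particles of the previous generation only. In both cases the estimated ratio is a conditional expectation given the particles. The comparison with $P$ then reduces to bounding what the particles reveal about the path on which they were conditioned.

Section \ref{sec:general} contains our main result, Theorem \ref{thm:main}. As $M\to\infty$ the accept/reject decisions of MHAAR agree with those of $P$, uniformly in $T$. We only assume that the model is well specified, has an invariant distribution and is differentiable in quadratic mean. Earlier results on non-compact spaces concern the filter itself, as in \citet{vHb}, or let the number of particles of cSMC grow with $T$, as in \citet{LDM}. The proof uses no stability estimate for particle filters. It relies instead on the fact that cSMC conditioned on the true latent path is an \emph{exact} Bayesian filter for an enlarged sequence of observations.

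In Section \ref{sec:two} we obtain rates under strong mixing. The two-parent variant costs $\mathcal{O}(MT)$ and its noise is governed by $T|\theta'-\theta|^{2}/M$. We deduce a comparison with $P$ in operator norm, which covers both burn-in and asymptotic variance, and we prove a matching lower bound on the cost of estimating the ratio. The idea of keeping two parents comes from the smoothing of additive functionals. There \citet{OW} found that two backward draws preserve the stability of the $\mathcal{O}(M^{2}T)$ estimator of \citet{DDS}, \citet{DC} drew a candidate second parent from the filtering weights, and \citet{CMO} studied a conditional version. What is new here is an exact MH update on such a graph and the analysis of its ratio, which is a multiplicative functional.

Section \ref{sec:discussion} is a short discussion. Two lemmas are proved in the Appendices.

We write $[M]:=\{1,\ldots,M\}$ and $\osc G:=\sup G-\inf G$. The total variation distance $\|\cdot\|_{\rm TV}$ is normalised to lie in $[0,1]$.

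\section{MHAAR with cSMC}\label{sec:algo}

\subsection{Two ways of connecting the particles}

Fix $y$, $M\ge2$ and a value $\tilde\theta$ at which the particles are generated. Generation $t$ consists of particles $\xi_t=(\xi_t^{1},\ldots,\xi_t^{M})$ with positions $\zeta_t^{i}\in\mathsf{Z}$ and normalised weights $W_t^{i}\propto g_{\tilde\theta}(\zeta_t^{i},y_t)$. At time $1$ a particle is simply a position, and its proposal density is $m_1:=\mu_{\tilde\theta}$. For $t\ge2$ we consider two versions. In the \emph{complete} version a particle is again a position, and
\[
m_t(x):=\sum_{j=1}^{M}W_{t-1}^{j}f_{\tilde\theta}(\zeta_{t-1}^{j},x).
\]
In the \emph{two-parent} version a particle is a triple $\xi_t^{i}=(a_t^{i},b_t^{i},\zeta_t^{i})\in[M]^{2}\times\mathsf{Z}$, and
\[
m_t(a,b,x):=W_{t-1}^{a}W_{t-1}^{b}\,\frac{f_{\tilde\theta}(\zeta_{t-1}^{a},x)+f_{\tilde\theta}(\zeta_{t-1}^{b},x)}{2}.
\]
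Algorithm \ref{alg:csmc} inserts a given path among such particles. The positions $\zeta$ have the same law in the two versions, namely that of the bootstrap cSMC algorithm.

\begin{algorithm}[h]
\caption{$\mathrm{cSMC}(M,\tilde\theta,z)$}\label{alg:csmc}
\KwIn{Number of particles $M$, parameter $\tilde\theta$, path $z$}
\KwOut{Particles $\xi=\xi_{1:T}$}
\For{$t=1,\ldots,T$}{
\eIf{$t=1$ or the version is complete}{Set $X_t=z_t$.}{
Sample $j\sim W_{t-1}$. Set $X_t=(k_{t-1},j,z_t)$ or $X_t=(j,k_{t-1},z_t)$, with probability $1/2$ each.}
Sample $k_t$ uniformly on $[M]$ and set $\xi_t^{k_t}=X_t$.\\
Sample $\xi_t^{i}\sim m_t$ independently for $i\ne k_t$.
}
\end{algorithm}

For $\bk\in[M]^{T}$ let $\zeta^{\bk}:=(\zeta_1^{k_1},\ldots,\zeta_T^{k_T})$. For any $\vartheta\in\Theta$ define
\begin{equation}\label{eq:gamma}
\gamma_\vartheta(\bk):=\frac{p_\vartheta(\zeta^{\bk},y)}{M^{T}m_1(\zeta_1^{k_1})}\prod_{t=2}^{T}c_t(k_{t-1},k_t),
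\qquad \hat\ell_\vartheta:=\sum_{\bk\in[M]^{T}}\gamma_\vartheta(\bk),
\end{equation}
where, in the complete and two-parent versions respectively,
\[
c_t(j,i):=\frac{1}{m_t(\zeta_t^{i})},\qquad
c_t(j,i):=\frac{\I\{a_t^{i}=j\}+\I\{b_t^{i}=j\}}{W_{t-1}^{j}\big[f_{\tilde\theta}(\zeta_{t-1}^{a_t^{i}},\zeta_t^{i})+f_{\tilde\theta}(\zeta_{t-1}^{b_t^{i}},\zeta_t^{i})\big]} .
\]
The function $\gamma_\vartheta$ is a product of terms involving two consecutive indices. A forward recursion therefore computes $\hat\ell_\vartheta$, and a backward pass samples from $\gamma_\vartheta/\hat\ell_\vartheta$. This takes $\mathcal{O}(M^{2}T)$ operations in the complete version. It takes $\mathcal{O}(MT)$ in the two-parent version, where $c_t(\cdot,i)$ has at most two non-zero entries.

\subsection{The update and its validity}

The update is given in Algorithm \ref{alg:mhaar}, and we denote its kernel by $\mathring P$.

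\begin{algorithm}[h]
\caption{MHAAR with the ratio averaged over all connected paths}\label{alg:mhaar}
\KwIn{Current sample $(\theta,z)$}
\KwOut{New sample}
Sample $\theta'\sim q(\theta,\cdot)$. Set $\tilde\theta=\theta$ or $\tilde\theta=\theta'$, with probability $1/2$ each.\\
Run $\mathrm{cSMC}(M,\tilde\theta,z)$ and compute
$\displaystyle \mathring r:=\frac{q(\theta',\theta)\eta(\theta')}{q(\theta,\theta')\eta(\theta)}\,\frac{\hat\ell_{\theta'}}{\hat\ell_{\theta}}$.\\
Sample $\bk'$ with probability $\gamma_{\theta'}(\bk')/\hat\ell_{\theta'}$.\\
Return $(\theta',\zeta^{\bk'})$ with probability $\min\{1,\mathring r\}$, and $(\theta,z)$ otherwise.
\end{algorithm}

\begin{rem}
In the complete version $\gamma_{\tilde\theta}/\hat\ell_{\tilde\theta}$ is the backward sampling distribution. Algorithm \ref{alg:mhaar} is then Algorithm 8 of \citet{ADYC} with, in their notation, $\tilde\theta_1(\theta,\theta')=\theta$ and $\tilde\theta_2(\theta,\theta')=\theta'$. The choice matters. For other choices, such as the midpoint, their ratio contains a factor $p_{\tilde\theta}(z,y)/p_\theta(z,y)$ which is not averaged.
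\end{rem}

\begin{prop}\label{prop:valid}
In both versions:
\begin{enumerate}
\item if $z\sim\pi_\vartheta$, the variables $(\bk,\xi)$ generated by $\mathrm{cSMC}(M,\tilde\theta,z)$ have density $\psi_{\tilde\theta}(\xi)\gamma_\vartheta(\bk)/\ell_\vartheta(y)$, where $\psi_{\tilde\theta}(\xi):=\prod_{t,i}m_t(\xi_t^{i})$;
\item $\mathring P$ is reversible with respect to $\pi(\theta,z)$.
\end{enumerate}
\end{prop}

\begin{proof}
In the complete version the density is $\pi_\vartheta(\zeta^{\bk})M^{-T}\prod_t\prod_{i\ne k_t}m_t(\xi_t^{i})$. In the two-parent version it is multiplied, for each $t\ge2$, by the probability of the parents $(a,b)$ of $X_t$ given $k_{t-1}=j$, which is
\begin{equation}\label{eq:parents}
W_{t-1}^{a}W_{t-1}^{b}\,\frac{\I\{a=j\}+\I\{b=j\}}{2W_{t-1}^{j}} .
\end{equation}
Dividing by $\psi_{\tilde\theta}(\xi)$ gives the first claim. It follows that at equilibrium the density of $(\theta,\theta',\xi,\bk,\bk')$, jointly with acceptance and with a given choice of $\tilde\theta$, is proportional to
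\[
\psi_{\tilde\theta}(\xi)\,\frac{\gamma_\theta(\bk)}{\hat\ell_\theta}\,\frac{\gamma_{\theta'}(\bk')}{\hat\ell_{\theta'}}\,
\min\big\{\eta(\theta)q(\theta,\theta')\hat\ell_\theta,\ \eta(\theta')q(\theta',\theta)\hat\ell_{\theta'}\big\}.
\]
The sum of this expression over $\tilde\theta\in\{\theta,\theta'\}$ is unchanged when $(\theta,\bk)$ and $(\theta',\bk')$ are exchanged.
\end{proof}

\subsection{Comparison with the marginal algorithm}

By Proposition \ref{prop:valid}, for either choice of $\tilde\theta$ the quantity $\mathring r/r$ is the density of the law of $\xi$ when $z\sim\pi_{\theta'}$ with respect to its law when $z\sim\pi_\theta$. Take $Z\sim\pi_\theta$ and $\xi\sim\mathrm{cSMC}(M,\theta,Z)$, and define
\begin{equation}\label{eq:R}
R:=\frac{\hat\ell_{\theta'}/\hat\ell_\theta}{\ell_{\theta'}(y)/\ell_\theta(y)}=\E\Big[\frac{\pi_{\theta'}(Z)}{\pi_\theta(Z)}\,\Big|\,\xi\Big],
\qquad \Delta(\theta,\theta'):=\E|R-1|\le 2 .
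\end{equation}
Finally let
\[
\varepsilon(y):=\iint\pi(\theta)q(\theta,\theta')\alpha(\theta,\theta')\Delta(\theta,\theta')\,\dd\theta\,\dd\theta' .
\]

\begin{prop}\label{prop:coupling}
Given $\theta,\theta'$, and with $z\sim\pi_\theta$, the ratio in Algorithm \ref{alg:mhaar} satisfies
\begin{equation}\label{eq:onestep}
\E\big|\min\{1,\mathring r\}-\alpha(\theta,\theta')\big|\le\alpha(\theta,\theta')\,\frac{\Delta(\theta,\theta')+\Delta(\theta',\theta)}{2}.
\end{equation}
Start Algorithm \ref{alg:mhaar} from a distribution bounded by $\kappa\,\pi(\theta,z)$, and let $\mathring\theta_{0:n}$ be the successive values of the parameter. If $\theta_{0:n}$ is the marginal chain with the same initial law for the parameter, then
\[
\big\|\mathrm{Law}(\mathring\theta_{0:n})-\mathrm{Law}(\theta_{0:n})\big\|_{\rm TV}\le\kappa\,n\,\varepsilon(y).
\]
\end{prop}

\begin{proof}
For $r,w\ge0$ one has $|\min\{1,rw\}-\min\{1,r\}|\le\min\{1,r\}|w-1|$. The expectation of $|\mathring r/r-1|$ is the $L^{1}$ distance between the two laws of $\xi$. This distance is $\Delta(\theta,\theta')$ if $\tilde\theta=\theta$ and $\Delta(\theta',\theta)$ if $\tilde\theta=\theta'$, which proves \eqref{eq:onestep}.

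Now drive both chains with the same proposals, and use the same uniform variables in their acceptance steps, until their decisions first differ. The law of the MHAAR chain stays below $\kappa\pi$, and $\pi(\theta)q(\theta,\theta')\alpha(\theta,\theta')$ is symmetric. By \eqref{eq:onestep} the first disagreement occurs at any given iteration with probability at most $\kappa\varepsilon(y)$.
\end{proof}

We will control $R$ by revealing the generations one at a time. The effect of one generation is bounded by the next lemma. Its proof is the argument used by \citet{ALV} for iterated importance resampling.

\begin{lem}\label{lem:insert}
Let $\nu\ll m$ be probability distributions and $w=\dd\nu/\dd m$. Form $\xi=(\xi^{1},\ldots,\xi^{M})$ by inserting $X\sim\nu$ at a uniform position among $M-1$ independent draws from $m$. For $G\in L^{2}(\nu)$,
\[
\var\big(\E[G(X)\mid\xi]\big)\le\min\Big\{\frac{2\sup w}{M}\,\var_\nu(G),\ (\osc G)^{2}\,\E\min\{1,w(X)/M\}\Big\}.
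\]
\end{lem}

\begin{proof}
Write $w_i=w(\xi^{i})$ and $G_i=G(\xi^{i})$. The law of $\xi$ has density $M^{-1}\sum_iw_i$ with respect to $m^{\otimes M}$, and given $\xi$ the position of $X$ is $i$ with probability proportional to $w_i$. By symmetry and then Jensen's inequality,
\begin{align*}
\E\,\var(G(X)\mid\xi)&=\frac{M-1}{2}\int\frac{w_1w_2(G_1-G_2)^{2}}{\sum_iw_i}\,\dd m^{\otimes M}\\
&\ge\frac12\int(G_1-G_2)^{2}\,\frac{M-1}{w_1+w_2+M-2}\,\dd\nu^{\otimes2}.
\end{align*}
We subtract this from $\var_\nu(G)=\frac12\int(G_1-G_2)^{2}\dd\nu^{\otimes2}$. Since $(s-1)/(s+M-2)\le\min\{1,s/M\}$ for $s>0$, we obtain
\[
\var\big(\E[G(X)\mid\xi]\big)\le\frac12\int(G_1-G_2)^{2}\min\Big\{1,\frac{w_1+w_2}{M}\Big\}\,\dd\nu^{\otimes2},
\]
which implies both bounds.
\end{proof}

\section{General state-space models}\label{sec:general}

In this section we consider the complete version, so that $\xi=\zeta$.

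\subsection{Convergence to the marginal algorithm, uniformly in $T$}

Let $\chi_\theta(x,x',y'):=f_\theta(x,x')g_\theta(x',y')$ be the density of one step of the model. We say that condition (A) holds at $\theta$ if the following are true.
\begin{enumerate}
\item[(A1)] The kernel $f_\theta$ has an invariant probability density $\varpi$.
\item[(A2)] The law of $(Z_1,Y_1)$ is continuous at $\theta$ in total variation. Moreover there is a function $s\colon\mathsf{Z}^{2}\times\mathsf{Y}\to\mathbb{R}^{d}$, square integrable with respect to $\varpi\chi_\theta$, such that as $u\to0$
\[
\int\varpi(x)\Big[\sqrt{\chi_{\theta+u}}-\sqrt{\chi_\theta}\,\big(1+\tfrac12u^{\top}s\big)\Big]^{2}\dd x\,\dd x'\,\dd y'=o(|u|^{2}).
\]
\end{enumerate}
Condition (A2) is differentiability in quadratic mean for the fully observed chain. It involves neither the likelihood nor the filter.

\begin{example}[\textbf{Example \ref{ex:main}, ctd}]
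The bound on $F$ is a drift condition for $z\mapsto|z|$ and bounded sets are small, so (A1) holds. In terms of $x'-F(x)$ and $y'-H(x')$, the density $\chi_\theta$ is a normal scale family which does not depend on $x$, so (A2) holds. Thus (A) holds at every $\theta$, in any dimension and for any $H$.
\end{example}

\begin{thm}\label{thm:main}
Assume that (A) holds at almost every $\theta\in\Theta$. Assume that the proposal densities, which may depend on $T$ and $y$, satisfy
\[
q(\theta,\theta')\le T^{d/2}\upsilon\big(\sqrt T(\theta'-\theta)\big)
\]
for a fixed integrable function $\upsilon$. Let the data $Y=Y_{1:T}$ have density $\int\eta(\theta)\ell_\theta(\cdot)\,\dd\theta$. Then
\[
\varepsilon_M:=\sup_{T\ge1}\E[\varepsilon(Y)]\longrightarrow0\qquad\text{as }M\to\infty .
\]
In particular, in the setting of Proposition \ref{prop:coupling}, for all $T$ and $n$,
\[
\E\big\|\mathrm{Law}(\mathring\theta_{0:n}\mid Y)-\mathrm{Law}(\theta_{0:n}\mid Y)\big\|_{\rm TV}\le\kappa\,n\,\varepsilon_M .
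\]
\end{thm}

Thus whatever the marginal algorithm achieves in $n$ iterations from such a start, MHAAR achieves up to an arbitrarily small error, in $n$ iterations of cost $\mathcal{O}(T)$ each. The theorem follows from a result on the estimation of likelihood ratios at a fixed parameter value.

\begin{thm}\label{thm:ratio}
Assume that (A) holds at $\theta$, and let $h\in\mathbb{R}^{d}$. Let $(Z,Y)\sim p_\theta$ and $\zeta\sim\mathrm{cSMC}(M,\theta,Z)$. With $\theta'=\theta+h/\sqrt T$ put
\[
D_{T,M}(\theta,h):=\E\left|\frac{\hat\ell_{\theta'}}{\hat\ell_\theta}-\frac{\ell_{\theta'}(Y)}{\ell_\theta(Y)}\right| ,
\]
or $D_{T,M}(\theta,h):=0$ if $\theta'\notin\Theta$. Then $\sup_{T\ge1}D_{T,M}(\theta,h)\to0$ as $M\to\infty$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:R}, $D_{T,M}(\theta,h)=\int\ell_{\theta'}(y)\Delta(\theta,\theta')\,\dd y\le2$. Since $\pi(\theta)q(\theta,\theta')\alpha(\theta,\theta')\le\pi(\theta')q(\theta',\theta)$,
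\[
\E[\varepsilon(Y)]\le\int\upsilon(-h)\int_\Theta\eta\big(\theta+h/\sqrt T\big)\,\sup_{T'}D_{T',M}(\theta,h)\,\dd\theta\,\dd h ,
\]
where $\eta$ is extended by zero. Fix $h$. The functions $\eta(\cdot+h/\sqrt T)$ converge to $\eta$ in $L^{1}$, so they form a relatively compact subset of $L^{1}$. By Theorem \ref{thm:ratio} the inner integral therefore tends to zero as $M\to\infty$, uniformly in $T$. It is at most $2$, and we conclude by dominated convergence in $h$.
\end{proof}

For the rest of this section, and in the Appendices, $\theta$ is fixed and is dropped from $\mu,f,g$. We write $\PP$ for the law of $(Z,Y,\zeta)$ in Theorem \ref{thm:ratio}, and $\bP$ for the law of $(Z,Y)$ when $Z_1\sim\varpi$. Since $f>0$, we have $\varpi>0$, and the chain observed every $L$ steps is ergodic under $\bP$ for every $L$. The law of $(Z,Y)$ under $\PP$ has density $\mu(Z_1)/\varpi(Z_1)$ with respect to $\bP$, whatever $T$. Hence convergence in probability and tightness pass from $\bP$ to $\PP$.

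\subsection{cSMC as an exact filter}

On a non-compact space the main danger is that the particles drift away from the region where they are needed. At equilibrium the conditioned path is distributed as the path which generated the data, and this rules out the danger for every $M$.

\begin{lem}\label{lem:filter}
Under $\PP$, the conditional density of $Z_t$ given $(Y_{1:t-1},\zeta_{1:t-1})$ is $m_t$.
\end{lem}

\begin{proof}
Since $m_t$ is a function of $(\zeta_{t-1},Y_{t-1})$, the variables can be generated in the order $Z_1$, $(k_1,\zeta_1)$, $Y_1$, $Z_2$, and so on. The claim holds for $t=1$. Suppose it holds at time $t$, and condition on $(Y_{1:t-1},\zeta_{1:t-1})$. The inserted particle then has the same law as the others, so $k_t$ is uniform and independent of $\zeta_t$. As $Y_t\sim g(\zeta_t^{k_t},\cdot)$, Bayes' formula gives $\PP(k_t=j\mid Y_{1:t},\zeta_{1:t})=W_t^{j}$. Finally $Z_{t+1}\sim f(\zeta_t^{k_t},\cdot)$, which gives the claim at time $t+1$.
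\end{proof}

We will need to condition on all the observations and on some of the states. For $\mathsf{S}\subset[T]$ define
\begin{equation}\label{eq:filtration}
\cH_t:=\sigma\big(Y,\ (Z_u)_{u\in\mathsf{S}},\ \zeta_{1:t}\big),\qquad t=0,\ldots,T .
\end{equation}

\begin{lem}\label{lem:tight}
For $t\notin\mathsf{S}$, the state $Z_t$ has a conditional density $\nu_t$ given $\cH_{t-1}$. There is a sequence $\delta_M\to0$, independent of $T$, $\mathsf{S}$ and $t$, such that $w_t:=\nu_t(Z_t)/m_t(Z_t)$ satisfies $\E\min\{1,w_t/M\}\le\delta_M$.
\end{lem}

\begin{proof}
Let $p_t$ be the conditional density of $Z_t$ given $Y$ and $(Z_u)_{u\ne t}$. For $1<t<T$ it is proportional to $f(Z_{t-1},\cdot)g(\cdot,Y_t)f(\cdot,Z_{t+1})$, with the obvious changes at the two ends. The particles $\zeta_{1:t-1}$ are generated without using $Z_t$. So $p_t$ is also the conditional density of $Z_t$ given $\sigma(Y,(Z_u)_{u\ne t},\zeta_{1:t-1})$, a $\sigma$-field which contains $\cH_{t-1}$. In particular $\nu_t(x)=\E[p_t(x)\mid\cH_{t-1}]$ exists. Write
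\begin{equation}\label{eq:iota}
w_t=\frac{\nu_t(Z_t)}{p_t(Z_t)}\cdot\iota_t\cdot\frac{\varpi(Z_t)}{m_t(Z_t)},\qquad \iota_t:=\frac{p_t(Z_t)}{\varpi(Z_t)} .
\end{equation}
The first factor has expectation one by what precedes, and the third has expectation one by Lemma \ref{lem:filter}. As $t$ and $T$ vary, $\iota_t$ has one of finitely many laws under $\bP$, so these variables are tight under $\PP$. Comparing each factor with $M^{1/4}$, we see that we can take $\delta_M=3M^{-1/4}+\sup_{t,T}\PP(\iota_t>M^{1/4})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}}

Put $\Lambda:=p_{\theta'}(Z,Y)/p_\theta(Z,Y)$. By \eqref{eq:R},
\begin{equation}\label{eq:D}
D_{T,M}=\E\big|\E[\Lambda\mid Y,\zeta]-\E[\Lambda\mid Y]\big| .
\end{equation}
We first replace $\Lambda$ with a product of bounded factors. Call $\varphi\colon\mathsf{Z}^{2}\times\mathsf{Y}\to\mathbb{R}$ \emph{admissible} if it is bounded and $\int\varphi\chi_\theta\,\dd x'\dd y'=0$ for every $x$. For $T>\|\varphi\|_\infty^{2}$ let
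\[
\varphi_t:=\varphi(Z_{t-1},Z_t,Y_t),\qquad \tilde\Lambda:=\prod_{t=2}^{T}\big(1+\varphi_t/\sqrt T\big).
\]
The $\varphi_t$ are martingale differences, so that
\begin{equation}\label{eq:fourth}
\E\tilde\Lambda^{4}\le\big(1+11\|\varphi\|_\infty^{2}/T\big)^{T}\le e^{11\|\varphi\|_\infty^{2}} .
\end{equation}

\begin{lem}\label{lem:bounded}
For every $\epsilon>0$ there is an admissible $\varphi$ such that $\limsup_{T}\E|\Lambda-\tilde\Lambda|<\epsilon$.
\end{lem}

We have no rate at which the smoothing distribution forgets. We therefore cut it into independent pieces by revealing one state in $L$. Let $\mathsf{S}_L$ consist of $T$ and of the times $1,L+1,2L+1,\ldots$ up to $T$, and let $\cB_L:=\sigma(Y,(Z_u)_{u\in\mathsf{S}_L})$. A \emph{block} is an interval $b=(u,v]$ between consecutive elements of $\mathsf{S}_L$, and $\Lambda_b$ is the product of the factors of $\tilde\Lambda$ with $t\in b$. Given $\cB_L$, the states in distinct blocks are independent. The next lemma says that the revealed states carry little information on the parameter.

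\begin{lem}\label{lem:skeleton}
For every admissible $\varphi$,
$\displaystyle\lim_{L\to\infty}\limsup_{T\to\infty}\E\big|\E[\tilde\Lambda\mid\cB_L]-\E[\tilde\Lambda\mid Y]\big|=0$.
\end{lem}

Neither lemma involves the particles. They are proved in Appendices \ref{app:bounded} and \ref{app:skeleton}.

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $\Psi$ be a square integrable function of $(Z,Y)$, and let $U_t:=\E[\Psi\mid\cH_t]$ for the filtration \eqref{eq:filtration}. Write $\E[\Psi\mid\cH_{t-1},Z_t]=G_t(Z_t)$, where the function $G_t$ is $\cH_{t-1}$-measurable. Given $(Z,Y,\zeta_{1:t-1})$, the vector $\zeta_t$ is formed by inserting $Z_t$ among independent draws from $m_t$. Hence $U_t=\E[G_t(Z_t)\mid\cH_{t-1},\zeta_t]$. If $t\in\mathsf{S}$ then $U_t=U_{t-1}$. Otherwise we apply Lemma \ref{lem:insert} conditionally on $\cH_{t-1}$. Martingale increments being orthogonal, this gives
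\begin{equation}\label{eq:martingale}
\E(U_T-U_0)^{2}\le\sum_{t\notin\mathsf{S}}\E\big[(\osc G_t)^{2}\min\{1,w_t/M\}\big].
\end{equation}

First let $T$ be fixed. Take $\mathsf{S}=\emptyset$ and $\Psi=\min\{\Lambda,K\}$. By \eqref{eq:D}, \eqref{eq:martingale} and Lemma \ref{lem:tight},
\[
D_{T,M}\le2\E(\Lambda-K)^{+}+K\sqrt{T\delta_M}.
\]
Letting $M\to\infty$ and then $K\to\infty$ shows that $D_{T,M}\to0$ for each $T$.

Now fix $\epsilon>0$. Choose $\varphi$ by Lemma \ref{lem:bounded} and then $L$ by Lemma \ref{lem:skeleton}, so that for all $T$ larger than some $T_0$
\begin{equation}\label{eq:choices}
\E|\Lambda-\tilde\Lambda|\le\epsilon,\qquad
\E\big|\E[\tilde\Lambda\mid\cB_L]-\E[\tilde\Lambda\mid Y]\big|\le\epsilon,\qquad
|\Lambda_b-1|\le\frac{2L\|\varphi\|_\infty}{\sqrt T}\le\frac12 .
\end{equation}
None of $\varphi$, $L$, $T_0$ depends on $M$. Take $\mathsf{S}=\mathsf{S}_L$ and $\Psi=\tilde\Lambda$, and let $u<t<v$ for a block $b=(u,v]$. Given $\cB_L$ and $\zeta_{1:u}$, the three groups of variables
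\[
Z_{1:u},\qquad (Z_{u+1:v},\zeta_{u+1:t-1}),\qquad Z_{v+1:T}
\]
are independent, because the second depends on what happened before time $u$ only through $\zeta_u$. Conditioning further on $\zeta_{u+1:t-1}$, which belongs to the second group, preserves independence. Therefore
\[
G_t(Z_t)=\E[\tilde\Lambda/\Lambda_b\mid\cH_{t-1}]\ \E[\Lambda_b\mid\cH_{t-1},Z_t].
\]
By \eqref{eq:choices} the first factor is at most $2U_{t-1}$, so $\osc G_t\le8L\|\varphi\|_\infty U_{t-1}/\sqrt T$. From \eqref{eq:martingale}, the Cauchy--Schwarz inequality, \eqref{eq:fourth} and Lemma \ref{lem:tight},
\[
\E(U_T-U_0)^{2}\le64L^{2}\|\varphi\|_\infty^{2}\,(\E\tilde\Lambda^{4})^{1/2}\,\delta_M^{1/2}\le C_\epsilon^{2}\,\delta_M^{1/2},
\]
where $C_\epsilon$ depends on neither $T$ nor $M$. Since $\sigma(Y,\zeta)\subset\cH_T$ and $U_0=\E[\tilde\Lambda\mid\cB_L]$, we obtain for $T>T_0$
\[
D_{T,M}\le2\E|\Lambda-\tilde\Lambda|+\E|U_T-U_0|+\E\big|U_0-\E[\tilde\Lambda\mid Y]\big|\le3\epsilon+C_\epsilon\delta_M^{1/4}.
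\]
Together with the result for each $T\le T_0$, this gives $\limsup_{M}\sup_TD_{T,M}\le3\epsilon$.
\end{proof}

\section{Optimal computational cost with two parents}\label{sec:two}

We now fix arbitrary observations $y$, which need not come from the model, and assume strong mixing.
\begin{enumerate}
\item[(B)] There is $B\ge1$ such that the functions $\mu_\theta$, $f_\theta$ and $g_\theta(\cdot,y_t)$, $t\le T$, take values in $[1/B,B]$, and their logarithms are $B$-Lipschitz in $\theta$.
\end{enumerate}
In this section $c$ and $C$ denote positive constants which depend on $B$ only.

\subsection{Variance of the acceptance ratio}

\begin{thm}\label{thm:two}
Assume (B). In both versions, for all $T\ge1$, $M\ge2$ and $|\theta'-\theta|\le c$, the variable $R$ in \eqref{eq:R} satisfies
\[
\var(R)\le\Big(1+\frac{C|\theta'-\theta|^{2}}{M}\Big)^{T}-1 .
\]
\end{thm}

\begin{proof}
By \eqref{eq:R}, the variable $R$ of the complete version is the conditional expectation given $\zeta$ of that of the two-parent version. It is thus enough to consider the latter. We drop $\theta$ from the notation and mark with a prime the quantities associated with $\theta'$.

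\emph{Step 1: the smoothing kernels.} Let $\beta_T:=g(\cdot,y_T)$ and $\beta_{t-1}:=g(\cdot,y_{t-1})\,f\beta_t$, where $f\beta_t(z):=\int f(z,x)\beta_t(x)\dd x$. By (B), $\sup\beta_t\le B^{4}\inf\beta_t$. The law $\pi_\theta$ is that of a Markov chain with initial density $Q_1\propto\mu\beta_1$ and transition densities $Q_t(z,x)=f(z,x)\beta_t(x)/f\beta_t(z)$.

Put $\delta:=B|\theta'-\theta|$ and $\phi_t:=\log(\beta'_t/\beta_t)$. Then $\phi_{t-1}(z)$ is within $2\delta$ of
\[
\log\int Q_t(z,x)e^{\phi_t(x)}\dd x=\int_0^{1}Q_{t,z}^{s}(\phi_t)\,\dd s,
\]
where $Q_{t,z}^{s}$ is the probability distribution proportional to $f(z,\cdot)\beta_te^{s\phi_t}$. Each $Q_{t,z}^{s}$ dominates $B^{-2}$ times a probability distribution which does not depend on $z$. Hence $\osc\phi_{t-1}\le4\delta+(1-B^{-2})\osc\phi_t$. As $\osc\phi_T\le2\delta$, we get $\osc\phi_t\le4B^{2}\delta$ for all $t$. The logarithm of a ratio of two probability densities is bounded in absolute value by its oscillation, so $|\log(Q'_t/Q_t)|\le6B^{2}\delta$. Let $\lambda_t$ be $Q_t'/Q_t$ evaluated along $Z$. With $c=1/(96B^{5})$ we have
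\begin{equation}\label{eq:eps}
|\lambda_t-1|\le\epsilon:=12B^{3}|\theta'-\theta|\le\frac{1}{8B^{2}} .
\end{equation}

\emph{Step 2: the law of the inserted particle.} Let $\mathcal{F}_t:=\sigma(\xi_{1:t})$. We claim that, given $\mathcal{F}_{t-1}$, the density of $X_t$ is proportional to $m_t\beta_t$, with $\beta_t$ evaluated at the position. This is true for $t=1$. Suppose it is true at time $t-1$, and abbreviate $W^{j}=W_{t-1}^{j}$ and $f_j=f(\zeta_{t-1}^{j},\cdot)$. Then $k_{t-1}=j$ has conditional probability proportional to $\beta_{t-1}(\zeta_{t-1}^{j})$ given $\mathcal{F}_{t-1}$, that is
\[
\omega(j):=\frac{W^{j}\int f_j\beta_t}{\mathcal{Z}},\qquad \mathcal{Z}:=\sum_iW^{i}\int f_i\beta_t .
\]
We multiply this by \eqref{eq:parents} and by $Q_t(\zeta_{t-1}^{j},x)$. The conditional density of $(k_{t-1},X_t)$ at $(j,a,b,x)$ is found to be
\begin{equation}\label{eq:joint}
\frac{1}{\mathcal{Z}}\,W^{a}W^{b}\,\frac{\I\{a=j\}+\I\{b=j\}}{2}\,f_j(x)\beta_t(x).
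\end{equation}
Summing over $j$ proves the claim. In particular the density of $X_t$ with respect to $m_t$ is at most $B^{4}$.

\emph{Step 3: the second parent causes a contraction.} Condition on $\mathcal{F}_{t-1}$ and let $\Psi$ be a function on $[M]$. By \eqref{eq:joint}, given $X_t=(a,b,x)$ the index $k_{t-1}$ equals $a$ or $b$ with odds $f_a(x):f_b(x)$. Since $f_af_b/(f_a+f_b)\ge1/(2B)$,
\[
\E\,\var\big(\Psi(k_{t-1})\mid X_t\big)=\frac{1}{2\mathcal{Z}}\sum_{a,b}W^{a}W^{b}\big[\Psi(a)-\Psi(b)\big]^{2}\int\frac{f_af_b}{f_a+f_b}\beta_t
\ \ge\ \frac{\int\beta_t}{2B\mathcal{Z}}\,\var_W(\Psi).
\]
On the other hand $\omega\le(B\int\beta_t/\mathcal{Z})\,W$, so the right hand side is at least $\var_\omega(\Psi)/(2B^{2})$. Therefore
\begin{equation}\label{eq:contraction}
\var\big(\E[\Psi(k_{t-1})\mid X_t]\big)\le\Big(1-\frac{1}{2B^{2}}\Big)\var_\omega(\Psi)\le\Big(1-\frac{1}{4B^{2}}\Big)^{2}\var_\omega(\Psi).
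\end{equation}

\emph{Step 4: two recursions.} Let $R_0:=1$ and
\[
R_t:=\E[\lambda_1\cdots\lambda_t\mid\mathcal{F}_t],\qquad G_t:=\E[\lambda_1\cdots\lambda_t\mid\mathcal{F}_{t-1},X_t].
\]
The insertion of $X_t$ uses fresh randomness, so we also have $G_t=\E[\lambda_1\cdots\lambda_t\mid\mathcal{F}_t,k_t]$. The variable $\lambda_t$ has mean one given everything generated before time $t$. Hence $\E[G_t\mid\mathcal{F}_t]=R_t$, $\E[G_t\mid\mathcal{F}_{t-1}]=R_{t-1}$ and $R_T=R$. Put $u_t:=\E R_t^{2}$, which is non-decreasing, and $v_t:=\E(G_t-R_{t-1})^{2}$, which is at least $\E(G_t-R_t)^{2}$. Lemma \ref{lem:insert} and Step 2 give
\begin{equation}\label{eq:u}
u_t-u_{t-1}\le\frac{2B^{4}}{M}\,v_t .
\end{equation}
Given $(\mathcal{F}_{t-1},k_{t-1})$, the particle $X_t$ is independent of $Z_{1:t-1}$. Thus $G_t=\E[G_{t-1}\lambda_t\mid\mathcal{F}_{t-1},X_t]$ for $t\ge2$, and
\[
G_t-R_{t-1}=\E[G_{t-1}-R_{t-1}\mid\mathcal{F}_{t-1},X_t]+\E[G_{t-1}(\lambda_t-1)\mid\mathcal{F}_{t-1},X_t].
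\]
We apply \eqref{eq:contraction} to the first term and \eqref{eq:eps} to the second, which gives
\[
\sqrt{v_t}\le\Big(1-\frac{1}{4B^{2}}\Big)\sqrt{v_{t-1}}+\epsilon\big(\sqrt{u_{t-1}}+\sqrt{v_{t-1}}\big)
\le\Big(1-\frac{1}{8B^{2}}\Big)\sqrt{v_{t-1}}+\epsilon\sqrt{u_{t-1}} .
\]
Since $v_1\le\epsilon^{2}$, it follows by induction that $\sqrt{v_t}\le8B^{2}\epsilon\sqrt{u_{t-1}}$. By \eqref{eq:u}, $u_t\le(1+128B^{8}\epsilon^{2}/M)\,u_{t-1}$. The result follows because $\var(R)=u_T-1$.
\end{proof}

\begin{rem}
With a single parent, $X_t$ would determine $k_{t-1}$ and there would be no contraction in Step 3. This is how path degeneracy shows in the present problem.
\end{rem}

\subsection{Convergence to equilibrium and asymptotic variance}

Let $\mathsf{K}$ be the kernel which keeps $\theta$ and updates $z$ by one step of the standard cSMC algorithm with backward sampling, with $M$ particles. Then $\tilde P:=\mathsf{K}\mathring P\mathsf{K}$ is $\pi$-reversible, and it costs $\mathcal{O}(MT)$ in the two-parent version. We compare it with the ideal kernel $P^{\star}$, which updates $\theta$ with $P$ and then draws the path exactly from its conditional distribution.

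For a $\pi$-reversible kernel, let $\Gap$ be one minus its norm on the space $L_0^{2}(\pi)$ of centred functions, and let $\var(\Psi,\cdot)$ be the asymptotic variance of the ergodic averages of $\Psi$. We measure the size of the proposed steps by
\[
\tau:=\sqrt T\,\sup_\theta\int q(\theta,\theta')|\theta'-\theta|\,\dd\theta' ,
\]
which does not depend on $T$ for the usual scaling of a random walk.

\begin{cor}\label{cor:gap}
Assume (B), let $2\le M\le T$ and put $e_M:=C(\tau+\log^{2}M)/\sqrt M$. In both versions:
\begin{enumerate}
\item $\|\tilde P-P^{\star}\|\le e_M$, for the operator norm on $L^{2}(\pi)$;
\item $|\Gap(\tilde P)-\Gap(P)|\le e_M$;
\item if $e_M<\Gap(P)$, then for all $\Psi\in L^{2}(\pi)$
\[
\var(\Psi,\tilde P)+\var_\pi(\Psi)\le\frac{\var(\Psi,P^{\star})+\var_\pi(\Psi)}{1-e_M/\Gap(P)} .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $\Pi$ be the conditional expectation given $\theta$, so that $P^{\star}=P\Pi$. We use \citet[Theorem 1 and Proposition 2]{KLSV}. They state that if the initial density, the transition densities and the potentials are bounded above and away from zero, then cSMC with backward sampling is reversible and its spectrum on centred functions lies in $[0,C\log^{2}M/\sqrt M]$. This holds for $M$ above a threshold, and the threshold and $C$ depend on the bounds only. Increasing $C$, we have $\|\mathsf{K}-\Pi\|\le C\log^{2}M/\sqrt M$ for all $M\ge2$. Hence $\|\tilde P-\Pi\mathring P\Pi\|\le2C\log^{2}M/\sqrt M$.

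Next, $\Pi\mathring P\Pi=\bar P\Pi$, where $\bar P$ is the reversible kernel on $\Theta$ with proposal $q$ and acceptance probability $\bar\alpha:=\E\min\{1,\mathring r\}$, computed with $z\sim\pi_\theta$. We have $\Delta(\theta,\theta')\le C\sqrt{T/M}\,|\theta'-\theta|$ for all $\theta,\theta'$. For $|\theta'-\theta|\le c$ this follows from Theorem \ref{thm:two} and the inequality $\min\{2,\sqrt{e^{x}-1}\}\le2\sqrt x$. Otherwise it follows from $\Delta\le2$ and $M\le T$. By \eqref{eq:onestep} the same bound holds for $|\alpha-\bar\alpha|$. Since $\pi q|\alpha-\bar\alpha|$ is symmetric, any function $\Psi$ of $\theta$ satisfies
\[
\big|\langle\Psi,(\bar P-P)\Psi\rangle\big|\le\frac12\iint\pi q\,|\alpha-\bar\alpha|\,\big[\Psi(\theta)-\Psi(\theta')\big]^{2}\dd\theta\,\dd\theta'\le\frac{2C\tau}{\sqrt M}\,\|\Psi\|^{2}.
\]
As $\bar P-P$ is self-adjoint, this proves the first claim. The second follows because $\Gap(P^{\star})=\Gap(P)$.

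For the third, the first claim gives $I-\tilde P\ge(1-e_M/\Gap(P))(I-P^{\star})$ on $L_0^{2}(\pi)$. We invert this inequality and use the identity $\var(\Psi,\tilde P)+\var_\pi(\Psi)=2\langle\Psi,(I-\tilde P)^{-1}\Psi\rangle$ for centred $\Psi$, together with its analogue for $P^{\star}$.
\end{proof}

\subsection{Optimality}

By Theorem \ref{thm:two}, the two-parent version estimates the likelihood ratio with mean relative error $\epsilon<1$ using
\begin{equation}\label{eq:cost}
\mathcal{O}\big(T+T^{2}|\theta'-\theta|^{2}/\epsilon^{2}\big)
\end{equation}
operations. The second term dominates for steps of length at least $T^{-1/2}$. The following model shows that it cannot be improved.

\begin{example}\label{ex:lower}
Give $\mathsf{Z}=[N]$ and $\mathsf{Y}=\{-1,1\}$ their uniform distributions as reference measures, and let $\Theta=(-1/2,1/2)$. For a function $\varsigma\colon[N]\to\{-1,1\}$ with mean $\bar\varsigma$, let $\mu_\theta=f_\theta=1$ and $g_\theta(x,y')=1+\theta y'\varsigma(x)$. Then (B) holds with $B=2$. Take $y_t=1$ for all $t$, $\theta=0$ and $\theta'=\delta>0$. The likelihood ratio is $\varrho:=(1+\delta\bar\varsigma)^{T}$.

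If $\bar\varsigma=0$, the complete version has $\var(R)=(1+\delta^{2}/M)^{T}-1$, so the form of Theorem \ref{thm:two} is sharp. The cheaper scheme proposed by \citet[Algorithm 9]{ADYC} averages over $n$ paths drawn by backward sampling. Its variance is at least $[(1+\delta^{2})^{T}-1]/n$. To keep the variance bounded it needs $n$ exponential in $T\delta^{2}$, while the two-parent version needs $M$ linear in $T\delta^{2}$.
\end{example}

\begin{prop}\label{prop:lower}
In Example \ref{ex:lower}, let $T\delta\ge2$ and $0<\epsilon<1/8$. Consider a randomised algorithm which learns about $\varsigma$ only through at most $n$ pointwise evaluations of $g$, chosen adaptively. If its output satisfies $\E|\hat\varrho/\varrho-1|\le\epsilon$ for all $N$ and $\varsigma$, then $n\ge T^{2}\delta^{2}/(384\,\epsilon^{2})$.
\end{prop}

Such an algorithm can draw paths from $\pi_\theta$ for free, since this distribution is uniform.

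\begin{proof}
Let $a:=8\epsilon/(T\delta)\le1/2$. Draw the values of $\varsigma$ independently, with mean $a$ under a first hypothesis and $-a$ under a second. As $N\to\infty$, the ratio $\varrho$ converges in probability to $(1+\delta a)^{T}\ge1+8\epsilon$ under the first, and to $(1-\delta a)^{T}\le e^{-8\epsilon}$ under the second. We have $|\hat\varrho/\varrho-1|\le4\epsilon$ with probability at least $3/4$, and $(1+4\epsilon)e^{-8\epsilon}<1<(1-4\epsilon)(1+8\epsilon)$. So the probabilities of $\{\hat\varrho>1\}$ under the two hypotheses differ by at least $1/2-o(1)$.

The algorithm sees at most $n$ independent signs. Each contributes $a\log\frac{1+a}{1-a}\le3a^{2}$ to the Kullback--Leibler divergence between the hypotheses. Pinsker's inequality gives $1/4\le3na^{2}/2$, which is the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

A particle filter needs of order $T$ particles to estimate a likelihood. We have shown that, given one path from the smoothing distribution, a bounded number is enough to estimate the likelihood ratios that an MH algorithm uses. MHAAR carries such a path in its state and turns the estimate into an exact update. With two parents per particle the cost is that of an ordinary cSMC step, up to a constant factor, and the work within a generation can be done in parallel.

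The results have limits. Theorem \ref{thm:main} gives no rate in $M$. It concerns runs of a given length, started at or near equilibrium, and it is an average over data generated by the model. Corollary \ref{cor:gap} is free of these restrictions but assumes strong mixing. We do not know whether the two-parent version satisfies Theorem \ref{thm:main} under (A) alone. In both results the required number of particles depends on the model, and it should be expected to grow quickly with the dimension of the state. Finally, as with any form of backward sampling, it must be possible to evaluate the transition density.

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2010)]{ADH}
C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72:269--342, 2010.

\bibitem[Andrieu et~al.(2018a)]{ADYC}
C.~Andrieu, A.~Doucet, S.~Y{\i}ld{\i}r{\i}m and N.~Chopin. On the utility of Metropolis--Hastings with asymmetric acceptance ratio. arXiv:1803.09527, 2018a.

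\bibitem[Andrieu et~al.(2018b)]{ALV}
C.~Andrieu, A.~Lee and M.~Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24:842--872, 2018b.

\bibitem[Andrieu et~al.(2021)]{AYDC}
C.~Andrieu, S.~Y{\i}ld{\i}r{\i}m, A.~Doucet and N.~Chopin. Metropolis--Hastings with averaged acceptance ratios. arXiv:2101.01253, 2021.

\bibitem[B\'erard et~al.(2014)]{BDD}
J.~B\'erard, P.~Del~Moral and A.~Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19, 2014.

\bibitem[Bickel and Ritov(1996)]{BR}
P.~J. Bickel and Y.~Ritov. Inference in hidden Markov models I: local asymptotic normality in the stationary case. \emph{Bernoulli}, 2:199--228, 1996.

\bibitem[Cardoso et~al.(2022)]{CMO}
G.~Cardoso, E.~Moulines and J.~Olsson. Particle-based, rapid incremental smoother meets particle Gibbs. arXiv preprint, 2022.

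\bibitem[Dau and Chopin(2023)]{DC}
H.-D. Dau and N.~Chopin. On backward smoothing algorithms. \emph{Ann. Statist.}, 51:2145--2169, 2023.

\bibitem[Del~Moral et~al.(2010)]{DDS}
P.~Del~Moral, A.~Doucet and S.~S. Singh. A backward particle interpretation of Feynman--Kac formulae. \emph{ESAIM Math. Model. Numer. Anal.}, 44:947--975, 2010.

\bibitem[Deligiannidis et~al.(2018)]{DDP}
G.~Deligiannidis, A.~Doucet and M.~K. Pitt. The correlated pseudomarginal method. \emph{J. R. Stat. Soc. B}, 80:839--870, 2018.

\bibitem[Doucet et~al.(2015)]{DPDK}
A.~Doucet, M.~K. Pitt, G.~Deligiannidis and R.~Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika}, 102:295--313, 2015.

\bibitem[Finke et~al.(2016)]{FDJ}
A.~Finke, A.~Doucet and A.~M. Johansen. On embedded hidden Markov models and particle Markov chain Monte Carlo methods. arXiv:1610.08962, 2016.

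\bibitem[Kabanov et~al.(1986)]{KLS}
Yu.~M. Kabanov, R.~Sh. Liptser and A.~N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields}, 71:19--35, 1986.

\bibitem[Karjalainen et~al.(2023)]{KLSV}
J.~Karjalainen, A.~Lee, S.~S. Singh and M.~Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572, 2023.

\bibitem[Le~Cam and Yang(1988)]{LY}
L.~Le~Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520, 1988.

\bibitem[Lee et~al.(2020)]{LSV}
A.~Lee, S.~S. Singh and M.~Vihola. Coupled conditional backward sampling particle filter. \emph{Ann. Statist.}, 48:3066--3089, 2020.

\bibitem[Lindsten et~al.(2015)]{LDM}
F.~Lindsten, R.~Douc and E.~Moulines. Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Stat.}, 42:775--797, 2015.

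\bibitem[Lindsten and Sch\"on(2012)]{LS}
F.~Lindsten and T.~B. Sch\"on. On the use of backward simulation in the particle Gibbs sampler. In \emph{Proc. IEEE ICASSP}, 2012.

\bibitem[Olsson and Westerborn(2017)]{OW}
J.~Olsson and J.~Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. \emph{Bernoulli}, 23:1951--1996, 2017.

\bibitem[Sheffield(2005)]{Sh}
S.~Sheffield. Random surfaces. \emph{Ast\'erisque}, 304, 2005.

\bibitem[Shestopaloff and Neal(2013)]{SN}
A.~Y. Shestopaloff and R.~M. Neal. MCMC for non-linear state space models using ensembles of latent sequences. arXiv:1305.0320, 2013.

\bibitem[van Handel(2009a)]{vHa}
R.~van Handel. The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.}, 37:1876--1925, 2009a.

\bibitem[van Handel(2009b)]{vHb}
R.~van Handel. Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.}, 119:3835--3861, 2009b.

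\bibitem[Y{\i}ld{\i}r{\i}m et~al.(2018)]{YAD}
S.~Y{\i}ld{\i}r{\i}m, C.~Andrieu and A.~Doucet. Scalable Monte Carlo inference for state-space models. arXiv:1809.02527, 2018.

\end{thebibliography}

\appendix

\section{Reduction to bounded perturbations}\label{app:bounded}

We compare two Markov laws through the sum of the Hellinger distances between their transitions, in the manner of \citet{KLS}.

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
For every $x$ we have $\int(\sqrt{\chi_{\theta+u}}-\sqrt{\chi_\theta})(\sqrt{\chi_{\theta+u}}+\sqrt{\chi_\theta})\,\dd x'\dd y'=0$. Dividing by $|u|$ and using (A2) shows that $\int s\chi_\theta\,\dd x'\dd y'=0$ for almost every $x$. Fix $a\in(0,1)$. By truncating $h^{\top}s$ and subtracting the conditional mean given $x$, we obtain an admissible $\varphi$ within distance $a$ of $h^{\top}s$ in $L^{2}(\varpi\chi_\theta)$.

The law $\tilde\PP$ with density $\tilde\Lambda$ with respect to $\PP$ has transition density $\tilde\chi:=\chi_\theta(1+\varphi/\sqrt T)$. Let
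\[
\mathsf{h}_T(x):=\int\big(\sqrt{\chi_{\theta'}}-\sqrt{\tilde\chi}\big)^{2}\dd x'\dd y',\qquad \mathsf{H}_T:=\sum_{t=1}^{T-1}\mathsf{h}_T(Z_t).
\]
By (A2), $T\mathsf{h}_T$ converges in $L^{1}(\varpi)$ to $\frac14\int(h^{\top}s-\varphi)^{2}\chi_\theta\,\dd x'\dd y'$, whose mean is at most $a^{2}/4$. By the ergodic theorem $\bP(\mathsf{H}_T>a^{2})\to0$. The same is then true under $\PP$, and also under $\tilde\PP$ by \eqref{eq:fourth}.

Let $\PP'$ be the law in which $(Z_1,Y_1)$ is distributed as under $\PP$ and all transitions use $\chi_{\theta'}$. Let $\PP''$ have the same initial law, and let its transition from time $t$ use $\chi_{\theta'}$ if $\sum_{u\le t}\mathsf{h}_T(Z_u)\le a^{2}$ and $\tilde\chi$ otherwise. Along every path, the Hellinger affinities between the transitions of $\PP''$ and $\tilde\PP$ are of the form $1-e_t/2$, where $e_t$ is known before the transition and $\sum_te_t\le a^{2}$. By backward induction, using $(1-e)(1-e')\ge1-e-e'$, the affinity between $\PP''$ and $\tilde\PP$ is at least $1-a^{2}/2$. Hence $\|\PP''-\tilde\PP\|_{\rm TV}\le a$.

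The laws $\PP'$ and $\PP''$ have the same density on $\{\mathsf{H}_T\le a^{2}\}$, so
\[
\|\PP'-\PP''\|_{\rm TV}\le\PP''(\mathsf{H}_T>a^{2})\le a+\tilde\PP(\mathsf{H}_T>a^{2}).
\]
Finally, $\PP'$ differs from $p_{\theta'}$ only in the law of $(Z_1,Y_1)$, and their distance tends to zero by (A2). Therefore $\limsup_T\E|\Lambda-\tilde\Lambda|\le4a$, and it remains to take $a<\epsilon/4$.
\end{proof}

\section{Information carried by a sparse set of states}\label{app:skeleton}

\subsection{The two end points}

We first show that the two end points of a long path carry a negligible fraction of the information. That conditioning on non-degenerate observations preserves ergodicity is known from \citet{vHa}. We give a direct argument for the form we need, by exchanging segments between two copies of the path, as in the cluster swapping of \citet{Sh}.

In this subsection the stationary process is indexed by $0,\ldots,n$ and $Y=Y_{0:n}$. Let $\varphi$ be admissible, $S_n:=\sum_{t=1}^{n}\varphi_t$, and
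\[
I_n:=\bE\big(\bE[S_n\mid Y]\big)^{2},\qquad J_n:=\bE\big(\bE[S_n\mid Y,Z_0,Z_n]\big)^{2}.
\]

\begin{lem}\label{lem:info}
The sequences $I_n/n$ and $J_n/n$ converge to the same finite limit $\jmath$.
\end{lem}

\begin{proof}
The conditional expectation of $S_{n+n'}$ given $(Y,Z_0,Z_n,Z_{n+n'})$ is a sum of two terms with second moments $J_n$ and $J_{n'}$. They are orthogonal, because the second is centred given the process up to time $n$. Hence $J_{n+n'}\le J_n+J_{n'}$, and $J_n/n$ converges. It remains to prove that $J_n-I_n=o(n)$.

Fix $l$ and let $n>2l+1$. Put $S(Z):=\sum_{t=l+1}^{n-l-1}\varphi_t$, which depends on $Y$ and $Z_{l:n-l-1}$, and
\[
\phi:=\bE[S(Z)\mid Y,Z_0,Z_n]-\bE[S(Z)\mid Y].
\]
Then $\sqrt{J_n-I_n}\le\|\phi\|_2+(2l+1)\|\varphi\|_\infty$. Let $Z'$ be a copy of $Z$ which is conditionally independent of it given $Y$. We have
\begin{equation}\label{eq:replica}
\|\phi\|_2^{2}=\bE\big[\phi\,\{S(Z)-S(Z')\}\big].
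\end{equation}

For $1\le t<n$ let
\[
A_t:=f(Z_{t-1},Z_t)f(Z'_{t-1},Z'_t),\qquad A'_t:=f(Z_{t-1},Z'_t)f(Z'_{t-1},Z_t).
\]
Given $(Y,Z,Z')$, mark each such $t$ independently with probability $\rho_t:=\min\{1,A'_t/A_t\}$. In the joint density of the two paths and the marks, a marked transition contributes the factor $\min\{A_t,A_t'\}$ and an unmarked one the factor $(A_t-A'_t)^{+}$. Suppose $u<v$ are marked, and exchange $Z_t$ with $Z'_t$ for $u\le t<v$. This exchanges $A_t$ with $A'_t$ for $t\in\{u,v\}$ and changes no other factor, so it preserves the density.

Let $E$ be the event that both $[1,l]$ and $[n-l,n-1]$ contain a mark. On $E$, perform the exchange between the first and the last mark. This is a measure-preserving involution which fixes $(Y,Z_0,Z_n)$ and swaps $S(Z)$ and $S(Z')$. So $E$ contributes nothing to \eqref{eq:replica}, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
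\|\phi\|_2\le2\,\|S(Z)\|_4\ \bP(E^{c})^{1/4}\le C_0\|\varphi\|_\infty\sqrt n\ \bP(E^{c})^{1/4}.
\end{equation}
Here $C_0$ is a universal constant, because $S(Z)$ is a sum of bounded martingale differences.

We claim that $\omega(a):=\sup_{n,t}\bP(\rho_t<a)\to0$ as $a\to0$. The two factors of $A_t$ have a fixed law, so the $A_t$ are tight. For $A'_t$, we condition on everything except $Z'_t$. Let $\iota'_t$ be the variable $\iota_t$ of \eqref{eq:iota} computed from $Z'$. Its law does not depend on $t$ or $n$, and for all $a',K>0$
\[
\bP\big(f(Z_{t-1},Z'_t)<a'\big)\le\bP(\iota'_t>K)+K\,(\varpi\otimes\varpi)(f<a').
\]
Since $f>0$, the right hand side tends to zero when $a'\to0$ and then $K\to\infty$. The other factor of $A'_t$ has the same law as this one, and the claim follows.

By Markov's inequality, in a given window of $l$ times at least half satisfy $\rho_t\ge a$, except with probability $2\omega(a)$. Therefore
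\[
\bP(E^{c})\le2(1-a)^{l/2}+4\omega(a).
\]
We insert this in \eqref{eq:holder} and let $n\to\infty$, then $l\to\infty$, and finally $a\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:skeleton}}

The proof is a second order expansion of a likelihood ratio under loss of information, of the kind used by \citet{LY} and, for hidden Markov models, by \citet{BR}.

\begin{proof}[Proof of Lemma \ref{lem:skeleton}]
Let $U:=\E[\tilde\Lambda\mid\cB_L]$. Since $Z_1$ is $\cB_L$-measurable, conditional expectations given $\cB_L$ are the same under $\PP$ and $\bP$. We work first under $\bP$, with $L$ fixed and $T\to\infty$. By conditional independence of the blocks,
\[
U=\prod_b\bE[\Lambda_b\mid\cB_L]=\prod_b\Big(1+\frac{\Xi_b}{\sqrt T}+e_b\Big),\qquad
\Xi_b:=\bE\Big[\sum_{t\in b}\varphi_t\,\Big|\,\cB_L\Big],
\]
where $\Xi_b$ and $Te_b$ are bounded by a constant depending only on $L$ and $\varphi$. For $b=(u,v]$, both are functions of $(Z_u,Y_{u+1:v},Z_v)$, and both are centred given the process up to time $u$. It follows that $\sum_be_b\to0$ in $L^{2}$. By the ergodic theorem $T^{-1}\sum_b\Xi_b^{2}\to J_L/L$; the last block may be shorter, but it is negligible. With $S:=\sum_{t=2}^{T}\varphi_t$, a Taylor expansion of the logarithm gives
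\[
\log U=\frac{\bE[S\mid\cB_L]}{\sqrt T}-\frac{J_L}{2L}+o_{\bP}(1).
\]
The $\Xi_b$ are orthogonal, so by Lemma \ref{lem:info}
\[
\frac1T\,\bE\big(\bE[S\mid\cB_L]-\bE[S\mid Y]\big)^{2}=\frac1T\Big(\sum_b\bE\,\Xi_b^{2}-I_{T-1}\Big)\longrightarrow\frac{J_L}{L}-\jmath ,
\]
and this limit vanishes as $L\to\infty$. Define $\Gamma:=\exp\big(\bE[S\mid Y]/\sqrt T-\jmath/2\big)$, which is a function of $Y$. We have shown that
\begin{equation}\label{eq:close}
\lim_{L\to\infty}\limsup_{T\to\infty}\ \bE\min\{1,|\log U-\log\Gamma|\}=0,
\end{equation}
and so the same holds with $\E$ in place of $\bE$.

For $K>0$ the variable $\min\{\Gamma,K\}$ is a function of $Y$, and $\E[\tilde\Lambda\mid Y]=\E[U\mid Y]$. Therefore
\[
\E\big|U-\E[\tilde\Lambda\mid Y]\big|\le2\,\E\big|U-\min\{\Gamma,K\}\big|
\le\frac{2\,\E\tilde\Lambda^{2}}{K}+2K\,\E\min\{1,|\log U-\log\Gamma|\}.
\]
By \eqref{eq:fourth} and \eqref{eq:close}, the result follows on letting $T$, then $L$, and then $K$ tend to infinity.
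\end{proof}

\end{document}
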